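\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}[1]{\medskip\noindent\textbf{#1}}

\title{Thresholds for Base Fee Manipulation under Steady Demand:\\ EIP-1559 and General Update Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Ethereum's EIP-1559, a miner can lower the base fee by leaving a block empty. Azouvi, Goren, Heimbach and Hicks gave a sufficient condition for this to benefit a minority miner when demand is steady and users pass part of their savings on to her. We keep these assumptions and follow the base fee through its whole recovery. This lowers their threshold for every decreasing demand curve, and from 27.6\% to at most 6.6\% of the mining power at their parameters and unit-elastic demand. If users pass on a fixed fraction of their savings, tips are small, and demand is regular (for instance linear, with elasticity at most 8), our condition is also necessary: below it, no strategy for choosing block sizes gains anything. Finally, for every decreasing demand curve, we determine how much mining power can be tolerated by a base fee rule that keeps the average block size from falling below its target. For linear demand of unit elasticity and the same parameters, neither slower adjustment nor averaging over past blocks stops a miner with 10.5\% of the power.
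\end{abstract}

\section{Introduction}\label{sec:intro}

Since 2021, Ethereum has priced its block space with EIP-1559~\cite{eip1559}. Every transaction pays a \emph{base fee}, which is burned, and a tip, which goes to the miner. The protocol raises the base fee after a block that exceeds a target size and lowers it after a block that falls short. Roughgarden~\cite{roughgarden} showed that a miner who cares only about her current block has no reason to depart from this protocol.

A miner who expects to propose again is in a different position. If she leaves transactions out, she loses their tips, but less is burned in later blocks and she may collect some of the difference. Azouvi, Goren, Heimbach and Hicks~\cite{aghh} analyzed this trade-off under steady demand. Let $p$ be the miner's share of the power, $\phi$ the adjustment parameter of the base fee, $\eps$ the ratio of the usual tip to the steady base fee, and $\alpha$ the fraction of that tip which cooperating users keep as a rebate. Their main theorem says that deviating pays if
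\begin{equation}\label{eq:old}
p>\frac{\eps}{\phi+(1-\alpha)\eps}.
\end{equation}
At the values used in their plots ($\phi=1/8$, $\eps=1/25$, $\alpha=1/2$), the right-hand side is 27.6\%. Their analysis treats the base fee as restored once any other miner proposes, and it does not say what happens below~\eqref{eq:old}. As remedies, they consider decreasing $\phi$ and propose averaging block sizes geometrically.

The base fee, however, recovers only as fast as the lower price attracts additional transactions. If demand has elasticity $\eta$, an empty block lowers the base fee by a fraction $\phi$, and the reduction lasts for about $1/(\phi\eta)$ blocks. The total reduction is about $1/\eta$, whatever the value of $\phi$. This suggests that the threshold is governed by $\eta\eps$ rather than by $\eps/\phi$.

This paper makes that observation precise for one strategic miner among honest ones, with the steady demand and the miner--user collaboration of~\cite{aghh}. Theorem~\ref{thm:attack} gives a threshold strictly below~\eqref{eq:old} for every decreasing demand curve. It is at most 6.6\% for unit-elastic demand at the parameters above. Theorem~\ref{thm:exact} shows that this threshold is exact, over all adaptive strategies, when $\phi\le1/8$, users pass on a fixed fraction of their savings, tips are small, and demand satisfies a regularity condition. Theorem~\ref{thm:rules} needs none of these restrictions. It determines the best threshold attainable by any base fee rule that meets its block size target, as well as the largest profit rate the miner can guarantee against all such rules. In particular, it limits what either remedy can achieve.

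\section{The fee mechanism}\label{sec:mechanism}

\T{Block proposals.} Blocks are numbered $t=0,1,2,\dots$, and each has a randomly drawn proposer. We call proposers miners under both proof-of-work and proof-of-stake. Rewards that do not depend on the contents of a block play no role below.

\T{Base fee updates.} We measure gas in multiples of the target block size, so block $t$ has a size $s_t\in[0,2]$. Each unit of gas in it burns the base fee $b_t$. EIP-1559 sets
\begin{equation}\label{eq:update}
b_{t+1}=b_t\bigl(1+\phi(s_t-1)\bigr),
\end{equation}
where $0<\phi<1$. Ethereum uses $\phi=1/8$. Throughout, we write
\[
\lambda=1-\phi,\qquad \ell=\ln(1/\lambda)>\phi,\qquad x^+=\max\{x,0\}.
\]

\section{Model and Assumptions}\label{sec:model}

Our model is that of~\cite{aghh}, with the payoffs extended to every value of the base fee. We measure prices in multiples of the steady base fee, and the chain starts at $b_0=1$.

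\T{Users.} The usual tip is $\eps>0$ per unit of gas. Let $D(b)$ be the amount of gas whose owners are willing to pay at least $b+\eps$ per unit. Demand is \emph{steady}: the curve $D$ is the same in every block, so excluded transactions do not accumulate. It is also \emph{decreasing}, by which we mean that $D$ is nonincreasing and that $D(b)=1$ exactly when $b=1$. If $D$ has a left derivative $-\eta$ at $1$, we call $\eta$ its \emph{elasticity}. Gas is divisible.

\T{Miners.} An honest miner serves all the demand that fits into her block. At base fee $b$, her block size and the next base fee are
\[
h(b)=\min\{2,D(b)\},\qquad F(b)=b\bigl(1+\phi(h(b)-1)\bigr).
\]
All miners are honest except for one, $X$. She proposes each block with probability $p\in(0,1)$, independently of the past, and does not learn her turns in advance. When she proposes, she picks any size $s\in[0,h(b)]$. A \emph{strategy} may use randomness and the entire history. As in~\cite{aghh}, she deviates only in her choice among the users' transactions.

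\T{Collaboration.} When $b<1$, the users who would have been served in the steady state pass part of their savings on to $X$. They pay her a \emph{premium} $\pi(b)$ on top of the usual tip, and all other users pay only the usual tip. Her payoff from a block of size $s$ is
\begin{equation}\label{eq:payoff}
r(b,s)=\eps s+\pi(b)\min\{s,1\},\qquad \pi(b)=\bigl(\gamma(1-b)-\alpha\eps\bigr)^+,
\end{equation}
with $0<\gamma\le1$ and $0\le\alpha\le1$. No user pays more at a lowered base fee than in the steady state. We take~\eqref{eq:payoff} as an assumption on user behavior.

The deviation of~\cite{aghh} visits a single lowered base fee, $1-\phi$, at which a block of target size pays $\phi+(1-\alpha)\eps$. Formula~\eqref{eq:payoff} contains two natural extensions of this payoff. Under a \emph{flat rebate} ($\gamma=1$), users always keep $\alpha\eps$. This is what the fee caps in~\cite{aghh} prescribe. Under \emph{proportional sharing} ($\alpha=0$), users keep a fixed fraction of the reduction. With $\phi=1/8$ and $\eps=1/25$, the choices $(\gamma,\alpha)=(1,1/2)$ and $(0.84,0)$ give the same payoff at $1-\phi$. For blocks above the target size, \cite[Section~5.1]{aghh} likewise lets the miner keep the premium on the first unit of gas.

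\T{Profitability.} If $X$ is honest, the base fee stays at $1$ and she expects $p\eps$ per block. The \emph{gain} $G_T$ of a strategy is her expected payoff from the first $T$ blocks minus $p\eps T$. The strategy is \emph{profitable} if $\liminf_{T\to\infty}G_T>0$.

\section{When a Miner Gains by Deviating}\label{sec:attack}

\subsection{A Sufficient Condition}

\T{The deviation.} Fix $w\in(0,1]$. At her first turn, $X$ proposes a block of size $1-w$. At every later turn, she proposes a block of the honest size $h(b)$ and collects the premium. After her first block, the base fee follows the same path no matter who proposes:
\[
z_0=1-\phi w,\qquad z_{k+1}=F(z_k).
\]
A miner who proposed every block on this path would earn, in excess of the steady state,
\begin{equation}\label{eq:R}
R(w)=\sum_{k=0}^{\infty}\Bigl(\pi(z_k)+\eps\bigl(h(z_k)-1\bigr)\Bigr).
\end{equation}
The path may overshoot $1$ and need not converge, so the series may have negative terms. The next theorem covers these cases too.

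\begin{theorem}\label{thm:attack}
For every decreasing demand curve and every $w\in(0,1]$, the partial sums of~\eqref{eq:R} have a limit $R(w)\in(0,\infty]$. The deviation is profitable under EIP-1559 if
\[
p>\frac{\eps w}{R(w)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:attack}.\end{proof}

\begin{corollary}\label{cor:explicit}
Miner $X$ has a profitable deviation under EIP-1559 in each of the following cases.
\begin{enumerate}
\item[(a)] $\gamma=1$ and
\[
p>\frac{\eps}{\phi+(\ell/\phi-\alpha)\eps}.
\]
\item[(b)] For some $0<\eta\le1/\phi$, we have $h(b)-1\le\eta(1-b)/b$ on $[1-\phi,1]$, and
\[
p>\frac{\eps}{\eps\ell/\phi+\sum_{k\ge0}\bigl(\gamma\phi(1-\phi\eta)^k-\alpha\eps\bigr)^+}.
\]
\item[(c)] $\alpha=0$, demand has elasticity $\eta$, and
\[
p>\frac{\eta\eps}{\gamma+\eta\eps}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:attack}.\end{proof}

Since $\ell>\phi$, part (a) is strictly better than~\eqref{eq:old} for all parameters and all decreasing demand curves. The improvement is small, from 27.6\% to 27.1\% in the running example. Parts (b) and (c) use the shape of the demand curve and can give much more, as Table~\ref{tab:numbers} shows. The condition in (c) does not involve $\phi$ at all.

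\subsection{A Matching Necessary Condition}

Miner $X$ has many other options. She could empty several blocks, fill them partly, or hold the base fee down with blocks of target size. We now identify a setting in which none of this lowers the threshold.

Call $D$ \emph{regular} if, on $(0,1]$, the function $D(b)$ is convex and $bD(b)$ is concave, its elasticity $\eta$ is positive, and $D(1-\phi)\le2$. The last condition says that the demand after one empty block fits into a block. Examples on $(0,1]$ are
\[
1+\eta(1-b)\ \ (\eta\le1/\phi),\qquad 1+\eta\ln(1/b)\ \ (\eta\le1/\ell),\qquad b^{-\eta}\ \ (\eta\le1,\ \phi\le1/2).
\]

\begin{theorem}\label{thm:exact}
Let $\alpha=0$ and $\phi\le1/8$. Let $D$ be regular with elasticity $\eta$, and suppose that $(1+\eta)\eps\le4\gamma/9$. Then $X$ has a profitable strategy under EIP-1559 if and only if
\[
p>p^*:=\frac{\eps}{R(1)}.
\]
If $p>p^*$, the deviation with a single empty block is profitable. If $p\le p^*$, every strategy has $G_T\le0$ for every $T$. Moreover,
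\begin{equation}\label{eq:sandwich}
\frac{1}{(1+\phi)^2}\cdot\frac{\eta\eps}{\gamma+\eta\eps}\ \le\ p^*\ \le\ \frac{\eta\eps}{\gamma+\eta\eps}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
Elasticity $\eta$ & $1/4$ & $1$ & $2$ & $4$\\
\hline
Profitable from, by~\cite{aghh} & 27.6 & 27.6 & 27.6 & 27.6\\
Profitable from, $(\gamma,\alpha)=(1,1/2)$ & 1.8 & 6.6 & 12.0 & 19.9\\
Profitable from, $(\gamma,\alpha)=(0.84,0)$ & 1.2 & 4.6 & 8.7 & 15.9\\
No profitable strategy up to, $(\gamma,\alpha)=(0.84,0)$ & 0.9 & 3.5 & 6.8 & 12.6\\
\hline
\end{tabular}
\caption{Mining power in percent, for $\phi=1/8$ and $\eps=1/25$. Each entry holds for every regular demand curve of the given elasticity. The middle rows evaluate Corollary~\ref{cor:explicit}(b), which applies by~\eqref{eq:regular}, and are rounded up. The last row evaluates~\eqref{eq:sandwich} and is rounded down.}\label{tab:numbers}
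\end{table}

A rebate only reduces the payoff of $X$. Hence a miner with $p\le p^*$, where $p^*$ is computed at $\alpha=0$, gains nothing for $\alpha>0$ either. In that case we obtain a range rather than an exact value. For a flat rebate with $\alpha=1/2$ and the unit-elasticity column of Table~\ref{tab:numbers}, no strategy is profitable up to 3.0\%, and one is from 6.6\% on.

The theorem also explains the form of~\eqref{eq:old}. For linear demand with $\eta=1/\phi$ and $\gamma=1$, the upper bound in~\eqref{eq:sandwich} is~\eqref{eq:old} at $\alpha=0$. Thus~\eqref{eq:old} describes demand that doubles after a single empty block. Where Theorem~\ref{thm:exact} applies to this curve, no condition that ignores the demand curve can improve on~\eqref{eq:old} by more than a factor $(1+\phi)^2$.

\section{Limits of Possible Mitigations}\label{sec:mitigation}

We now replace~\eqref{eq:update} by an arbitrary \emph{base fee rule} and keep the rest of the model. A rule sets $b_t>0$ as a function of the history, possibly at random, before the proposer of block $t$ is drawn. We require $b_t=1$ as long as all earlier blocks have size $1$, so that the honest payoff is unchanged.

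A constant base fee cannot be manipulated, but it also lets blocks stay underfull forever. To exclude such rules, consider the \emph{shortfall}
\[
Q_T=\sum_{t<T}(1-s_t).
\]
A rule \emph{meets its target} against a strategy if $\limsup_{T\to\infty}\E[Q_T]/T\le0$.

\T{The reserve strategy.} Fix a number $v>\eps$. Miner $X$ proposes a block of target size if that pays her at least $v$, that is, if $\eps+\pi(b)\ge v$. Otherwise she proposes an empty block. This strategy uses no knowledge of the rule and never exceeds the target size. Define
\begin{align*}
M_v(b)&=\max\{v-\eps,\pi(b)\}, &
c(v)&=\inf_{0<b\le1}\Bigl\{pM_v(b)-(1-p)v\bigl(h(b)-1\bigr)\Bigr\},\\
\Theta&=\inf_{v>\eps}\ \sup_{0<b\le1}\frac{v\,(h(b)-1)}{M_v(b)}, &
\Pi&=\Bigl(\sup_{v>\eps}c(v)\Bigr)^+.
\end{align*}

\begin{theorem}\label{thm:rules}
The following hold for every decreasing demand curve and all $\eps$, $\gamma$ and $\alpha$.
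\begin{enumerate}
\item[(a)] Under every base fee rule, the reserve strategy satisfies
\[
G_T\ge c(v)\,T-v\,\E[Q_T].
\]
If $p/(1-p)>\Theta$, then $c(v)>0$ for some $v$. For this $v$, the gain grows linearly under every rule that meets its target against the strategy.
\item[(b)] If $p/(1-p)<\Theta$, there is a rule that, against every strategy, meets its target and has $G_T\le\eps$ for all $T$.
\item[(c)] If $\Pi<\infty$ and $\delta>0$, there is a rule that, against every strategy, meets its target and has $G_T\le(\Pi+3\delta)T+\eps$ for all $T$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

By (a) and (b), the mining power at which a positive gain per block becomes unavoidable is exactly $\Theta/(1+\Theta)$. By (a) and (c), the supremum of the gains per block that $X$ can guarantee is $\Pi$, and reserve strategies approach it. (If $\Pi=\infty$, part (a) shows that no rule meets its target against all strategies.) The rules in (b) and (c) depend on $p$, the payoffs and the demand curve. They serve to show that (a) is tight, and we do not propose them for deployment.

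\T{Slower adjustment and averaging.} An \emph{averaging rule} has the form
\[
b_{t+1}=b_t\bigl(1+\phi(\bar s_t-1)\bigr),\qquad \bar s_t=\sum_{i\ge0}a_is_{t-i}.
\]
Here $0<\phi<1$, $a_i\ge0$, $\sum_ia_i=1$, $\sum_iia_i<\infty$, and $s_t=1$ for $t<0$. This class contains EIP-1559 with any adjustment parameter, all sliding windows, and the geometric weights $a_i=(1-q)q^i$ proposed in~\cite{aghh}.

\begin{corollary}\label{cor:averaging}
Suppose that $h(b)-1\le\eta(1-b)$ on $(0,1]$ for some $\eta>0$, and that
\[
K:=\gamma\min\Bigl\{1,\frac{p}{(1-p)\eta}\Bigr\}>(1+\sqrt\alpha)^2\eps.
\]
Then, under every averaging rule, the reserve strategy with $v=(K+(1-\alpha)\eps)/2$ multiplies the long-run expected fee income of $X$ by at least
\[
\frac{(K+(1-\alpha)\eps)^2}{4K\eps}>1.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

For example, take $D(b)=(2-b)^+$, $\eps=1/25$ and a flat rebate with $\alpha=1/2$. Every miner with at least 10.5\% of the power profits, regardless of $\phi$ and the weights. A miner with 30\% earns at least $2.9$ times her honest fee income. For the same miner, the analysis of~\cite{aghh} gives a factor of about $1.09$ without any mitigation.

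\section{Discussion}\label{sec:discussion}

\T{Earlier simulations.} The simulations in~\cite{aghh} favor geometric averaging. They let honest miners fill every block to twice the target size until the base fee has recovered. In our notation this corresponds to $h=2$ on $(0,1)$, for which the supremum in the definition of $\Theta$ is $v/(v-\eps)$, and so $\Theta=1$. No demand curve has a larger $\Theta$. With such demand, a suitable rule can indeed deny every minority miner a lasting gain, so there is no conflict with Corollary~\ref{cor:averaging}.

\T{The value of the elasticity.} Our numerical examples are illustrations, and estimates of the elasticity of gas demand differ widely. Crapis, Moallemi and Wang~\cite{crapis} obtain about $4$, and Ndiaye~\cite{ndiaye} works with $12.6$; see~\cite{anchuri} for a recent study. At the first value, the last column of Table~\ref{tab:numbers} is relevant. The second lies outside the scope of Theorem~\ref{thm:exact} for $\phi=1/8$, although Theorems~\ref{thm:attack} and~\ref{thm:rules} still apply.

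\section{Related work}\label{sec:related}

\T{Manipulation of the base fee.} The closest work is that of Azouvi et al.~\cite{aghh}. The model, and the idea of emptying a block and sharing the savings with users, are theirs. Roughgarden~\cite{roughgarden} treats myopic miners and discusses cartels that drive the base fee down. Hougaard and Pourpouneh~\cite{hougaard} find profitable minority deviations when values are uniformly distributed and excluded transactions accumulate. We use no accumulation, and we also prove converses and treat general update rules.

\T{Dynamics of the base fee.} Leonardos et al.~\cite{dynamics} show that the base fee can behave chaotically. A later paper~\cite{chaos} shows that the average block size nevertheless stays close to the target. The device of summing the logarithm of~\eqref{eq:update}, which we use for Theorem~\ref{thm:attack} and Corollary~\ref{cor:averaging}, comes from this line of work. Berger, Felten and Fritsch~\cite{berger} find the cheapest way to consume a given amount of gas under an exponential update rule. Their adversary controls every block and minimizes the fees paid.

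\T{Market power.} A threshold of order $\eta\eps$ is a dynamic counterpart of the classical relation between a dominant firm's margin, its market share and the elasticity of demand~\cite{landes}. Lehar and Parlour~\cite{lehar} study strategic underfilling of Bitcoin blocks. Levy, Weinberg and Zhou~\cite{levy} give conditions for a market-clearing equilibrium when miners set prices themselves. Ganesh, Thomas and Weinberg~\cite{ganesh} observe that a miner under EIP-1559 can demand tips by threatening censorship. Our miner never raises a user's payment above its steady level at a lowered base fee, and gains only through the update rule.

\T{Techniques.} The converse in Theorem~\ref{thm:exact} is a verification argument of the kind usual for Markov decision processes. The proof of Theorem~\ref{thm:rules} uses ideas from Blackwell approachability~\cite{blackwell} and the drift-plus-penalty method~\cite{neely}. Our proofs do not rely on results from these works.

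\section{Conclusion and Future Work}\label{sec:conclusion}

Under steady demand, accounting for the whole recovery of the base fee lowers the mining power known to suffice for manipulating EIP-1559. Under the assumptions of Theorem~\ref{thm:exact}, the resulting threshold is exact and depends only weakly on the adjustment parameter. Among rules that meet their target, no change of rule can prevent a lasting gain above the power $\Theta/(1+\Theta)$.

We have not determined the exact threshold of EIP-1559 for a positive flat rebate or for irregular demand. We also do not know the most profitable strategy against EIP-1559 itself above the threshold. Further questions are what happens when several miners are strategic, and which premium results when the users' response is derived from an equilibrium.

\appendix
\section{Omitted Proofs}\label{app:proofs}

Let $g_t=r(b_t,s_t)-\eps$ if $X$ proposes block $t$, and $g_t=0$ otherwise. Then $G_T=\sum_{t<T}\E[g_t]$.

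\subsection{The Sufficient Condition}\label{app:attack}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
We have $F(b)\ge b$ for $b\le1$, and $F(b)\ge\lambda b>\lambda$ for $b>1$. Hence $z_k\ge\lambda$ for all $k$. Define
\[
J(s)=s-1-\frac1\phi\ln\bigl(1+\phi(s-1)\bigr).
\]
This function is continuous and nonnegative on $[0,2]$, and it vanishes only at $s=1$. Let $R_n$ be the sum of the first $n$ terms of~\eqref{eq:R}. Since $z_{k+1}/z_k=1+\phi(h(z_k)-1)$,
\[
R_n=\frac\eps\phi\ln\frac{z_n}{z_0}+\sum_{k<n}\bigl(\pi(z_k)+\eps J(h(z_k))\bigr).
\]
If $\sum_kJ(h(z_k))=\infty$, then $R_n\to\infty$, because $z_n\ge\lambda$. Otherwise $h(z_k)\to1$. As $h$ is monotone and equals $1$ only at $1$, this forces $z_k\to1$. In both cases the limit exists, and
\begin{equation}\label{eq:Rlower}
R(w)\ge\frac\eps\phi\ln\frac1{1-\phi w}+\sum_{k\ge0}\pi(z_k)>0.
\end{equation}

Let $\tau$ be the first block proposed by $X$, which is almost surely finite. Then $g_\tau=-\eps w$. Block $\tau+1+k$ has base fee $z_k$, and given $\tau$ it is proposed by $X$ with probability $p$. Since $\pi(b)>0$ implies $h(b)>1$, the quantity $r(z_k,h(z_k))-\eps$ is the $k$th term of~\eqref{eq:R}. Therefore
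\[
G_T=\E\bigl[\mathbf 1_{\tau<T}\,(pR_{T-\tau-1}-\eps w)\bigr].
\]
The partial sums $R_n$ are bounded below, so Fatou's lemma gives $\liminf_TG_T\ge pR(w)-\eps w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For (a), take $w=1$ and keep only the first premium in~\eqref{eq:Rlower}. It satisfies $\pi(z_0)\ge\phi-\alpha\eps$.

For the other parts, suppose that $h(b)-1\le\eta'(1-b)/b$ on $[1-\phi w,1]$, where $0<\eta'\le1/\phi$. On this interval $0\le F(b)-b\le\phi\eta'(1-b)$. So the path stays in the interval, and
\begin{equation}\label{eq:gap}
1-z_k\ge\phi w(1-\phi\eta')^k.
\end{equation}
Inserting this into~\eqref{eq:Rlower} with $w=1$ and $\eta'=\eta$ proves (b).

For (c), choose $\eta'>\eta$ with $p>\eta'\eps/(\gamma+\eta'\eps)$. For small enough $w$, we have $h(b)-1\le\eta'(1-b)/b$ on $[1-\phi w,1]$. If $\phi\eta'\le1$, then~\eqref{eq:gap} gives $\sum_k\pi(z_k)\ge\gamma w/\eta'$. If $\phi\eta'>1$, the same bound follows from the single term $\pi(z_0)=\gamma\phi w$. Hence $R(w)\ge\eps w+\gamma w/\eta'$, and so $\eps w/R(w)<p$.
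\end{proof}

\subsection{The Necessary Condition}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Profitability for $p>p^*$ is Theorem~\ref{thm:attack} with $w=1$. Dividing all payoffs by $\gamma$ replaces $(\eps,\gamma)$ by $(\eps/\gamma,1)$ and leaves $h$, $F$ and $p^*$ unchanged. We may thus assume that $\pi(b)=1-b$ on $(0,1]$ and that $(1+\eta)\eps\le4/9$. We construct a potential that bounds the future gain of $X$ from every base fee. Derivatives are left derivatives unless stated otherwise.

\T{Step 1: consequences of regularity.} Convexity of $D$ gives $|D'|\ge\eta$. In particular, $\phi\eta\le D(\lambda)-1\le1$. The concave function $bD(b)$ has value $1$ and slope $1-\eta$ at $b=1$. It lies below its tangent there, and all its slopes are at least $1-\eta$. Hence
\begin{equation}\label{eq:regular}
D(b)-1\le\frac{\eta(1-b)}{b},\qquad b\,|D'(b)|\le D(b)-1+\eta.
\end{equation}
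For $b<1$, the second inequality also holds for the right derivative.

The map $F(b)=\lambda b+\phi\min\{2b,bD(b)\}$ is concave on $(0,1]$, with $F(1)=1$ and $F'(1)=1-\phi\eta\ge0$. So it is nondecreasing, and
\begin{equation}\label{eq:F}
b\le F(b)\le1-(1-\phi\eta)(1-b)\le1.
\end{equation}
No block is larger than $h(b)$, so the base fee stays in $(0,1]$ under every strategy.

Let $b_c$ be the point with $D(b_c)=2$, and put $b_c=0$ if there is none. Then $b_c\le\lambda$. If $b_c>0$, let $-\sigma$ be the right derivative of $D$ at $b_c$. In that case~\eqref{eq:regular} gives
\begin{equation}\label{eq:cap}
b_c\le\frac{\eta}{1+\eta}\le1-\eps,\qquad b_c\sigma\le1+\eta.
\end{equation}
Define $\tilde D(b)=D(b)$ for $b\ge b_c$, and $\tilde D(b)=2+\sigma(b_c-b)$ for $b<b_c$. This function is convex and nonincreasing. It is at least $h$, it equals $h$ on $[\lambda,1]$, and it satisfies $\tilde D(b)-1\ge\eta(1-b)$.

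\T{Step 2: the potential and its slope.} On $(0,1]$, put
\[
m(b)=1-b+\eps\bigl(\tilde D(b)-1\bigr),\qquad V_0=0,\qquad V_{n+1}=m+V_n\circ F,\qquad A=\frac{1+\eps\eta}{\phi\eta}.
\]
A convex nonincreasing function of a concave nondecreasing function is convex and nonincreasing. So each $V_n$ is convex and nonincreasing, with $V_n(1)=0$. The $V_n$ increase to $V=\sum_{k\ge0}m\circ F^k$, and $V(\lambda)=R(1)$. From $m(b)\ge(1+\eps\eta)(1-b)$ and~\eqref{eq:F}, summing a geometric series yields
\begin{equation}\label{eq:Vlower}
V(b)\ge A(1-b).
\end{equation}

Let $e(b)=1+\phi-b/b_c$ for $b\le b_c$, and $e(b)=0$ for $b>b_c$. We claim that
\begin{equation}\label{eq:slope}
B_n(b):=b\,|V_n'(b)|\le A\bigl(1+\phi+\eta\,e(b)\bigr).
\end{equation}
This is clear for $n=0$. Since $F$ is nondecreasing, the chain rule holds for left derivatives and gives
\[
B_{n+1}(b)=b\,|m'(b)|+\kappa\,B_n(F(b)),\qquad \kappa=\frac{bF'(b)}{F(b)}\ge0.
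\]

First let $b>b_c$, and write $d=b\,|D'(b)|\ge b\eta$. Then
\[
1-\kappa=\frac{\phi d}{1+\phi(D(b)-1)}\ge\frac{\phi d}{1+\phi},
\qquad
b\,|m'(b)|=b+\eps d\le\phi Ad\le(1-\kappa)(1+\phi)A.
\]
As $F(b)>b_c$, the induction hypothesis gives $B_n(F(b))\le(1+\phi)A$. Thus $B_{n+1}(b)\le(1+\phi)A$.

Now let $b\le b_c$. Then $F(b)=(1+\phi)b$ and $\kappa=1$. By~\eqref{eq:cap},
\[
b\,|m'(b)|=b(1+\eps\sigma)\le\frac b{b_c}(b_c+\eps+\eps\eta)\le\frac b{b_c}(1+\eps\eta)=A\eta\,\frac{\phi b}{b_c}.
\]
Moreover, $e(b)-e(F(b))\ge\phi b/b_c$. This is an equality if $F(b)\le b_c$, and otherwise it follows from $e(b)\ge\phi$ and $e(F(b))=0$. Adding the bound on $b\,|m'(b)|$ to the induction hypothesis at $F(b)$ proves~\eqref{eq:slope}.

Integrating~\eqref{eq:slope} and letting $n\to\infty$ shows that $V$ is finite, and that for $0<x\le y\le1$,
\begin{equation}\label{eq:increment}
V(x)-V(y)\le A\int_x^y\bigl(1+\phi+\eta\,e(z)\bigr)\frac{dz}z.
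\end{equation}
We will also use the elementary bound
\begin{equation}\label{eq:log}
\ln\frac1{1-u}\le u+u^2\le(1+\phi)u\qquad(0\le u\le\phi).
\end{equation}
As $e=0$ on $(\lambda,1]$, inequalities~\eqref{eq:Vlower}, \eqref{eq:increment} and~\eqref{eq:log} give $\phi A\le R(1)\le(1+\phi)^2\phi A$. This is~\eqref{eq:sandwich}.

Our potential is $U=p^*V$. Write $\omega=p^*A$. The function $U$ is convex and nonnegative, and
\[
U(1)=0,\qquad U(\lambda)=\eps,\qquad U(b)-U(F(b))=p^*m(b),\qquad \phi\omega\le\eps.
\]

\T{Step 3: the effect of an empty block.} Let $b\in(0,1]$ and $u=1-b$. We show that
\begin{equation}\label{eq:empty}
U(\lambda b)-U(b)\le\eps+u.
\end{equation}
Put $C=2+\phi+2(1+\phi)\eta$. Since $\phi\le1/8$, we have $\eps C\le\frac94(1+\eta)\eps\le1$. Since $b_c\le\lambda$, we have $e(z)\le\phi+u$ for every $z\ge\lambda b$.

If $u\le\phi$, we apply~\eqref{eq:increment} on $[\lambda b,\lambda]$, together with~\eqref{eq:Vlower} and~\eqref{eq:log}:
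\begin{align*}
U(\lambda b)-U(b)&=\eps+\bigl(U(\lambda b)-U(\lambda)\bigr)-U(b)\\
&\le\eps+\omega(1+\phi+2\eta\phi)(1+\phi)u-\omega u\\
&=\eps+\phi\omega Cu\ \le\ \eps+u.
\end{align*}
If $u>\phi$, we apply~\eqref{eq:increment} on $[\lambda b,b]$ and use $\ell\le(1+\phi)\phi$:
\begin{align*}
U(\lambda b)-U(b)&\le\omega\ell\,(1+\phi+2\eta u)\\
&\le\eps\bigl(1+(2+\phi)\phi+2(1+\phi)\eta u\bigr)\\
&\le\eps+\eps Cu\ \le\ \eps+u.
\end{align*}

\T{Step 4: no strategy gains.} Suppose that $X$ proposes a block of size $s$ at base fee $b=1-u$. Her excess payoff plus the change in potential is
\[
\Delta(s)=r(b,s)-\eps+U\bigl(b(1+\phi(s-1))\bigr)-U(b).
\]
This function is convex on $[0,1]$ and on $[1,h(b)]$. Its maximum is therefore attained at $0$, $1$ or $h(b)$.

By~\eqref{eq:empty} we have $\Delta(0)\le u$, and clearly $\Delta(1)=u$. The upper bound in~\eqref{eq:sandwich} says that $(1-p^*)(1+\eps\eta)\ge1$, so $u\le(1-p^*)m(b)$. Finally, $h\le\tilde D$ gives
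\[
\Delta(h(b))=u+\eps(h(b)-1)-p^*m(b)\le(1-p^*)m(b).
\]
Hence $\Delta(s)\le(1-p^*)m(b)$ for every feasible $s$. A block of another miner changes the potential by $-p^*m(b)$. For $p\le p^*$, it follows that
\[
\E\bigl[g_t+U(b_{t+1})-U(b_t)\bigm|\text{history}\bigr]\le\bigl(p(1-p^*)-(1-p)p^*\bigr)m(b_t)=(p-p^*)\,m(b_t)\le0.
\]
Summing over $t<T$ gives $G_T\le U(1)-\E[U(b_T)]\le0$.
\end{proof}

\subsection{General Update Rules}\label{app:rules}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
\textbf{Part (a).} The reserve strategy is feasible, because $\pi(b)\ge v-\eps>0$ implies $h(b)>1$. Consider $Z_t=g_t+v(1-s_t)$. If $X$ proposes an empty block, then $Z_t=v-\eps$. If she proposes a block of target size, then $Z_t=\pi(b_t)$. Her strategy picks the larger of the two, so $Z_t=M_v(b_t)$ in her blocks. In all other blocks, $Z_t=-v(h(b_t)-1)$. The proposer is drawn after $b_t$ is set, so
\[
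\E[Z_t\mid b_t]=pM_v(b_t)-(1-p)v\bigl(h(b_t)-1\bigr)\ge c(v).
\]
For $b_t>1$, the inequality holds because the middle expression is at least its value at $1$. Summing over $t<T$ gives $G_T+v\,\E[Q_T]\ge c(v)T$.

If $p/(1-p)>\Theta$, there are $v>\eps$ and $\theta<p/(1-p)$ such that $v(h(b)-1)\le\theta M_v(b)$ on $(0,1]$. Then $c(v)\ge(p-(1-p)\theta)(v-\eps)>0$.

\T{A family of rules.} Take $\delta>0$ and a function $\beta:[\eps,\infty)\to(0,1]$ with $\beta(\eps)=1$. Both are specified below. The rule is
\[
v_t=\eps+\delta Q_t^+,\qquad b_t=\beta(v_t).
\]
If $Q_t\le0$, then $b_t=1$, so $s_t\le1$ and the shortfall does not decrease. As the shortfall changes by at most $1$ per block, $Q_t\ge-1$ always. We use the potential
\[
\Psi(Q)=\eps Q+\frac\delta2\bigl((Q-1)^+\bigr)^2.
\]
Its derivative is at most $v_t$ on $[Q_t,Q_t+1]$, and at least $\max\{\eps,v_t-2\delta\}$ on $[Q_t-1,Q_t]$.

Write $b=b_t$, $v=v_t$ and $Y_t=g_t+\Psi(Q_{t+1})-\Psi(Q_t)$. There are three cases.
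\begin{itemize}
\item If $X$ proposes a size $s\le1$, then $Y_t\le(1-s)(v-\eps)+s\pi(b)\le M_v(b)$.
\item If $X$ proposes a size $s\ge1$, then $Y_t\le\eps(s-1)+\pi(b)-\eps(s-1)\le M_v(b)$.
\item If another miner proposes, the size is $h(b)\ge1$, and $Y_t\le-(v-2\delta)(h(b)-1)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:drift}
\E[Y_t\mid\text{history}]\le pM_v(b)-(1-p)(v-2\delta)\bigl(h(b)-1\bigr).
\end{equation}
For $v=\eps$ we have $b=1$, and the right-hand side is $0$.

Suppose that for all $v>\eps$ and $b=\beta(v)$, the right-hand side of~\eqref{eq:drift} is at most a constant $\rho\ge0$. Then $G_T+\E[\Psi(Q_T)]\le\rho T$. Since $Q_T\ge-1$,
\[
G_T+\frac\delta2\,\E\Bigl[\bigl((Q_T-1)^+\bigr)^2\Bigr]\le\rho T+\eps.
\]
This gives $G_T\le\rho T+\eps$. Payoffs are nonnegative, so $G_T\ge-\eps T$, and the same inequality gives $\E[Q_T]=O(\sqrt T)$. Hence the rule meets its target against every strategy. It remains to achieve $\rho=0$ in (b) and $\rho=\Pi+3\delta$ in (c).

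\T{Part (b).} Choose $\theta$ with $p/(1-p)<\theta<\Theta$, and then $\delta>0$ with $(1-2\delta/\eps)\theta\ge p/(1-p)$. By the definition of $\Theta$, each $v>\eps$ has some $b=\beta(v)$ with $v(h(b)-1)>\theta M_v(b)$. As $v-2\delta\ge(1-2\delta/\eps)v$, the right-hand side of~\eqref{eq:drift} is at most $0$.

\T{Part (c).} Each $v>\eps$ has some $b=\beta(v)$ with $pM_v(b)-(1-p)v(h(b)-1)<\Pi+\delta$. As $h(b)-1\le1$, the right-hand side of~\eqref{eq:drift} is at most $\Pi+3\delta$.

In both parts, a given $b$ satisfies the strict inequality on an open set of values $v$. Countably many of these sets cover $(\eps,\infty)$, so $\beta$ can be chosen measurable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:averaging}]
We first bound $c(v)$. The assumption on $K$ gives $\eps<v\le K$. For $b\le1$ we have $\gamma(1-b)\le M_v(b)+\alpha\eps$. Also, $(1-p)\eta/\gamma\le p/K$. Hence
\[
pM_v(b)-(1-p)v\bigl(h(b)-1\bigr)\ge p\Bigl(M_v(b)-\frac vK\bigl(M_v(b)+\alpha\eps\bigr)\Bigr).
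\]
The right-hand side is nondecreasing in $M_v(b)$, and $M_v(b)\ge v-\eps$. Using $v-\eps+\alpha\eps=K-v$, we obtain
\[
c(v)\ge p\Bigl(\frac{v^2}K-\eps\Bigr).
\]
This is positive, because $2v-2\sqrt{K\eps}=(\sqrt K-\sqrt\eps)^2-\alpha\eps>0$.

Next we bound the shortfall. Miner $X$ proposes a block of target size whenever $\gamma(1-b)\ge K-v$, and $K-v\le K/2\le\gamma/2$. So every block with $b_t\le1/2$ has $s_t\ge1$, whoever proposes it. Put
\[
\nu_n=\sum_{i>n}a_i,\qquad N=\sum_{n\ge0}\nu_n=\sum_{i\ge0}ia_i.
\]
Consider a maximal run of blocks with base fee at most $1/2$, starting at block $t_0$. Since $b_0=1$, we have $t_0\ge1$ and $b_{t_0}\ge\lambda/2$. For $t$ in the run, $\bar s_t\ge1-\nu_{t-t_0}$. Concavity of the logarithm gives $1-\phi\nu\ge\lambda^\nu$ for $\nu\in[0,1]$, and so $b_{t+1}\ge\lambda^{\nu_{t-t_0}}b_t$. It follows that $b_t\ge b_{\min}:=\lambda^{1+N}/2$ at all times.

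Using $\ln(1+x)\le x$, we get $\phi\sum_{t<T}(\bar s_t-1)\ge\ln b_T\ge\ln b_{\min}$. Therefore
\[
Q_T=\sum_{t<T}(1-\bar s_t)+\sum_{t<T}(1-s_t)\,\nu_{T-1-t}\le\frac{\ln(1/b_{\min})}\phi+N.
\]
By Theorem~\ref{thm:rules}(a), the expected payoff of $X$ from the first $T$ blocks is $p\eps T+G_T\ge pv^2T/K-O(1)$. Her honest payoff is $p\eps T$. The ratio has lower limit at least $v^2/(K\eps)$, as claimed.
\end{proof}

\end{document}
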